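# Sharp Stability with Respect to the Travel Demand for Continuous Traffic Equilibria with Active Constraints

Claude

*Autonomous unpublished manuscript*

SUMMARY. — We study the traffic equilibrium on a rectangle with one-way flows and a coercive affine cost with Lipschitz coefficients, allowing the flow to vanish. For a fixed $C^2$ internal source and feasible boundary demands bounded in $C^{0,\alpha}$, $0<\alpha\le1$, the flow depends on the demand, in the uniform norm, with Hölder exponent $\alpha/(1+\alpha)$. This exponent is optimal. We also prove an $L^2$ estimate with exponent $1/2$ for Lipschitz demands and changing $C^2$ sources, and a Lipschitz estimate in $L^2$ for a fixed source under explicit positivity conditions on the data.

## INTRODUCTION

In [1], M. De Luca carries the stability analysis of S. Dafermos and A. Nagurney [2] from finite networks to the continuous model of A. Maugeri [3]. The main result, Theorem 3.1 of [1], bounds the change of the optimal flow on a rectangle by the change of a $C^1$ boundary demand and by some traces of an auxiliary harmonic function. It assumes that both components of both flows are positive throughout the rectangle. This is a hypothesis on the unknown solutions. It excludes unused streets and reduces the variational inequality to a linear Dirichlet problem.

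Our aim is to remove this hypothesis and to find the correct modulus of continuity. We consider a rectangle, a coercive affine cost with Lipschitz coefficients, not necessarily symmetric, and internal sources of class $C^2$. Let $\delta$ be the largest difference between two cumulative boundary demands. For feasible demands bounded in $C^{0,\alpha}$ and a fixed source we prove (Theorem 3.1)

$$\|u-u^*\|_{L^\infty}\le C\,\delta^{\alpha/(1+\alpha)} .$$

For the demands considered in [1] the exponent is $1/2$. It cannot be increased, even if the flows are compared in $L^1$ and the demands in an arbitrarily strong norm (Sec. 4). In particular, the estimate of [1] is false without its positivity hypothesis. Theorem 3.2 gives the exponent $1/2$ in $L^2$ for Lipschitz demands when the source also changes. Theorem 3.3 restores Lipschitz dependence in $L^2$, for a fixed source, under positivity conditions on the data alone, which allow the constraints to be active.

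We know of no earlier quantitative estimate for this model with active constraints. N. D. Yen proved Lipschitz dependence for polyhedral constraints in finite dimension [4], and Hölder dependence for constraint sets that move in a pseudo-Lipschitz way [5]. The latter property fails here (see Sec. 4). The parametric quadratic Beckmann problem of [6] has no sign constraint. For related congestion models, [7] and [8] prove local Sobolev regularity of the flow.

Our tool is a bound for the curl of the equilibrium cost (Sec. 2). Bounds of this kind for gradient constraints go back to Brezis and Stampacchia [9]; see [10] for smooth strictly convex constraints. Constraints that are not strictly convex are treated in [11] and [12], for integrands independent of the point, by reduction to an obstacle problem. Our coefficients vary, and we argue directly. The idea that a loss of regularity propagates along a segment up to the boundary appears in [11]. The passage from the curl bound to a uniform estimate uses an interpolation inequality of the type found in [13].

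## 1. - Hypotheses and preliminaries

Let $\Omega=]0,a_1[\times]0,a_2[$ and $a=\max(a_1,a_2)$. Inequalities between vectors are meant componentwise. Throughout the paper we assume

$$A,\ f\ \text{ Lipschitz in }\bar\Omega,\qquad (A\xi|\xi)\ge\nu|\xi|^2\quad(\nu>0),\qquad t\in C^2(\bar\Omega).\tag{1.1}$$

A boundary demand is a quadruple $d=(\varphi_1,\psi_1,\varphi_2,\psi_2)$ of continuous densities. Let $K(d,t)$ be the set of $u\in L^2(\Omega,\mathbb R^2)$ such that $u\ge0$, $\operatorname{div}u+t=0$ and, in the sense of normal traces,

$$u_1(0,\cdot)=\varphi_1,\quad u_1(a_1,\cdot)=\psi_1,\quad u_2(\cdot,0)=\varphi_2,\quad u_2(\cdot,a_2)=\psi_2 .$$

We call $(d,t)$ *feasible* if $K(d,t)\ne\emptyset$. The equilibrium flow is then the unique $u\in K(d,t)$ with

$$\int_\Omega(Au+f\,|\,w-u)\,dx\ge0\qquad\forall w\in K(d,t).\tag{1.2}$$

We write $|d|_\alpha$ for the largest $C^{0,\alpha}$ norm of the four densities, so that $|d|_1$ is a Lipschitz norm, and we set

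$$\delta(d,d^*)=\max_{1\le j\le4}\ \max_s\Big|\int_0^s(d_j-d_j^*)\Big|\le a\|d-d^*\|_\infty .\tag{1.3}$$

Constants $C$ depend only on $a_1,a_2,\nu$, the Lipschitz norms of $A$ and $f$, a bound for the $C^2$ norms of the sources, and $\alpha$ when it occurs.

**The potential.** Use the coordinates $z=(x,y)=(a_1-x_1,x_2)$, and regard all functions as functions of $z$. Put

$$v=(u_2,u_1),\qquad b(x,y)=\Big(0,-\int_0^xt(s,y)\,ds\Big).$$

Since $\partial_xv_2-\partial_yv_1=t$, we have $v+b=\nabla U$ with $U\in H^1(\Omega)$. The tangential derivative of the trace $g$ of $U$ is the prescribed density plus the tangential component of $b$. We normalize $g(0,0)=0$. Then $g$ is Lipschitz, it is determined by $(d,t)$, and

$$\|g-g^*\|_\infty\le C\big(\delta(d,d^*)+\|t-t^*\|_\infty\big).$$

The set $K(d,t)$ corresponds to

$$\mathcal K(g)=\{W\in H^1(\Omega):\ W=g\text{ on }\partial\Omega,\ \nabla W\ge b\}.$$

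Let $J$ be the matrix exchanging the two components, $B=JAJ$ and $F=Jf-Bb$. Then (1.2) becomes

$$U\in\mathcal K(g),\qquad\int_\Omega(B\nabla U+F\,|\,\nabla(W-U))\,dz\ge0\quad\forall W\in\mathcal K(g).\tag{1.4}$$

We put $LW=\operatorname{div}(B\nabla W+F)$. Up to sign, $LU$ is the curl of $Au+f$.

In Sections 1 and 2 we use only that $B,F$ are Lipschitz, $B$ is coercive and $b\in C^2(\bar\Omega)$. This class of problems is invariant under the exchange of $x$ and $y$, and under the reflection $U(z)\mapsto-U((a_1,a_2)-z)$.

A *path* is a Lipschitz curve in $\bar\Omega$, possibly constant, whose two coordinates are nondecreasing. We write $\int_\Gamma b$ for the line integral.

LEMMA 1.1: Every $W\in\mathcal K(g)$ is continuous in $\bar\Omega$, and for every path $\Gamma$ from $z'$ to $z$

$$W(z)-W(z')\ge\int_\Gamma b .\tag{1.5}$$

If $U,U^*$ solve (1.4) with traces $g,g^*$ and the same $B,F,b$, then $\|U-U^*\|_\infty\le\|g-g^*\|_\infty$.

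PROOF: Compose $W+\|b\|_\infty(x+y)$ with the projection of $\mathbb R^2$ onto $\bar\Omega$. Since $g$ is Lipschitz, the result is in $H^1_{\rm loc}(\mathbb R^2)$, and it is nondecreasing in each variable. Its oscillation on a square is at most the difference of its means on the adjacent upper right and lower left squares. By Poincaré's inequality, this is at most $C$ times the $L^2$ norm of its gradient on the triple square. Continuity follows. Mollification gives (1.5) for paths in $\Omega$, and continuity gives it for all paths.

Let $\zeta=(U-U^*-\|g-g^*\|_\infty)_+$. Then $U-\zeta\in\mathcal K(g)$ and $U^*+\zeta\in\mathcal K(g^*)$. Adding the two variational inequalities gives $\int(B\nabla\zeta|\nabla\zeta)\le0$, so $\zeta=0$. Now exchange $U$ and $U^*$. ∎

Let $E$ be either a closed square in $\Omega$ with sides parallel to the axes, or the union of the left and bottom sides of $\Omega$. Let $z_E$ be its least point and $R=\{z\in\bar\Omega:z\ge z_E\}$. For $h$ Lipschitz on $E$ and $z\in R$ define

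$$\mathcal Eh(z)=\max\Big\{h(z')+\int_\Gamma b:\ z'\in E,\ \Gamma\text{ a path from }z'\text{ to }z\Big\}.$$

LEMMA 1.2: The maximum is attained, $\mathcal Eh$ is Lipschitz in $R$, and $\nabla\mathcal Eh\ge b$.

PROOF: Paths have length at most $2a$, so the maximum is attained by compactness. Let $z\le\tilde z$ in $R$. Prolonging paths gives $\mathcal Eh(\tilde z)\ge\mathcal Eh(z)+\int_{[z,\tilde z]}b$.

Conversely, let $\Gamma$ be optimal for $\tilde z$. The componentwise minimum $\Gamma\wedge z$ is a path from a point of $E$ to $z$. The supremum and the total variation of $\Gamma-\Gamma\wedge z$ are at most $2|\tilde z-z|$. Hence $\mathcal Eh(\tilde z)\le\mathcal Eh(z)+{\rm const}\,|\tilde z-z|$. Two arbitrary points of $R$ are compared through their minimum. ∎

The next lemma regularizes a demand without destroying feasibility.

LEMMA 1.3: Let $(d,t)$ be feasible, $|d|_\alpha\le N$, $0<\alpha\le1$ and $0<\rho\le\min(1,a_1,a_2)$. There is $d_\rho$ such that $(d_\rho,t)$ is feasible and

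$$|d_\rho|_1\le CN\rho^{\alpha-1},\qquad\delta(d_\rho,d)\le CN\rho^{1+\alpha}.$$

PROOF: We first show that $\mathcal K(g)\neq\emptyset$ whenever a Lipschitz $g$ satisfies (1.5) for all paths with both ends on $\partial\Omega$. Let $U_-=\mathcal Eg$, with $E$ the union of the left and bottom sides. Let $U_+(z)$ be the minimum of $g(z'')-\int_\Gamma b$ over paths from $z$ to a point $z''$ of the right or top side. By Lemma 1.2 and reflection, $U_\pm$ are Lipschitz and $\nabla U_\pm\ge b$.

The hypothesis gives $U_-\le U_+$, with $U_-=g$ on the left and bottom sides and $U_+=g$ on the other two. In particular $U_+-U_-$ vanishes at $(a_1,0)$ and $(0,a_2)$. Hence $\min\{U_+,\,U_-+c\min(x,y)\}\in\mathcal K(g)$ for large $c$.

Now let $g$ correspond to $(d,t)$. By (1.5) the densities are nonnegative. Extend each of them evenly across the ends of its side, and convolve it with an even nonnegative standard mollifier supported in $[-\rho,\rho]$. The new densities are nonnegative, have Lipschitz norm at most $CN\rho^{\alpha-1}$, and differ from the old ones by at most $N\rho^\alpha$.

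Let $e$ be the resulting change of $g$. On each side, $e$ is the difference between a mollified primitive of the extended density and that primitive. It vanishes at both ends by symmetry, and $|e|\le N\rho^{1+\alpha}$ because the mollifier is even. Thus

$$|e(z)|\le N\rho^\alpha\min\{\rho,\ \text{distance from }z\text{ to the vertices}\}.\tag{1.6}$$

Put $\omega(s)=\min\{1,(2-|s|)_+\}$, and define $\theta$ by $\theta(0)=0$ and

$$\theta'(s)=N\rho^\alpha\Big[\frac{2\rho}{\min(a_1,a_2)}+\omega\Big(\frac{s-a_1}\rho\Big)+\omega\Big(\frac{s-a_2}\rho\Big)\Big].$$

The demand $d_\rho$ corresponding to $g_\rho=g+e+\theta(x+y)$ satisfies the two bounds.

It remains to check (1.5) for $g_\rho$ and a path between boundary points $z'\le z$. If they lie on one side, it holds because the densities are nonnegative. Otherwise the path joins opposite sides, or the bottom to the right side, or the left side to the top. In these cases $x+y$ respectively increases by at least $\min(a_1,a_2)$, passes through $a_1$, or passes through $a_2$. By (1.6), the increment of $\theta(x+y)$ is then at least $|e(z')|+|e(z)|$. So (1.5) for $g$ implies (1.5) for $g_\rho$. ∎

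We need two facts on linear equations. We say that $\Phi$ *touches $W$ from below* at $z$ if $\Phi\le W$ near $z$, with equality at $z$. The first fact is a case of a theorem of Ishii [14]; we include a short proof.

LEMMA 1.4: Let $\mathcal MW=\operatorname{div}(B\nabla W)+(c|\nabla W)+h$ have smooth coefficients in an open set $D$, with $B$ coercive, and let $W\in C(D)\cap H^1_{\rm loc}(D)$. If $\mathcal M\Phi(z)\le0$ whenever $\Phi\in C^2$ touches $W$ from below at $z$, then $\mathcal MW\le0$ in the sense of distributions. The same holds with "above" and both inequalities reversed.

PROOF: On a disc $D'\Subset D$ take smooth $W_k$, bounded in $H^1(D')$, with $|W_k-W|\le k^{-2}$. For large $k$ solve $\mathcal Mw_k=k(w_k-W_k)$ in $D'$, with $w_k=W_k$ on $\partial D'$. At an interior maximum of $w_k-W$, the hypothesis gives $w_k\le W_k$. Hence $w_k-W\le k^{-2}$ in $D'$, and $\mathcal Mw_k\le2/k$. Testing the equation with $w_k-W_k$ gives $\|w_k-W_k\|_{L^2}^2=O(1/k)$. Let $k\to\infty$. The last assertion follows by changing signs. ∎

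Let $S$ be a measurable symmetric matrix with eigenvalues in $[\nu,C]$. In the plane, $S$ satisfies the Cordes condition. By Campanato's theorem [15], in its localized form, there is $p>2$, depending only on the ellipticity bounds, with the following property. If $Z\in H^2(D_2)$ and $S:D^2Z\in L^p(D_2)$, then

$$\|Z\|_{W^{2,p}(D_1)}\le C\big(\|S:D^2Z\|_{L^p(D_2)}+\|Z\|_{L^p(D_2)}\big),\tag{1.7}$$

where $D_1,D_2$ are concentric discs of radii $1$ and $2$. We fix this $p$.

LEMMA 1.5: Let $W\in H^2(\Omega)$ have a trace of class $C^{1,1}$ on each side, with second derivative bounded by $M$. Suppose $|S:D^2W|\le M+C|\nabla W|$. There is $\rho_0\le\min(1,a_1,a_2)$, depending on the same quantities as $C$, such that

$$\|\nabla W\|_\infty\le C\big(\rho^{-1}\|W\|_\infty+\rho M\big)\qquad(0<\rho\le\rho_0),\tag{1.8}$$

$$\|W\|_{W^{2,p}(\Omega)}\le C(\|W\|_\infty+M).\tag{1.9}$$

PROOF: Let $G$ be the Coons interpolant of the trace: the linear interpolant in $x$, plus the linear interpolant in $y$, minus the bilinear interpolant of the vertex values. Then $G=W$ on $\partial\Omega$ and $\|G\|_\infty\le3\|W\|_\infty$. One-dimensional interpolation on the sides shows that $\|D^2G\|_\infty\le C(\|W\|_\infty+M)$ and that $\nabla G$ satisfies the bound (1.8).

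Extend $Z=W-G$ to $\mathbb R^2$ by odd reflections. Extend $S$ by reflection too, changing the sign of its off-diagonal entries. Then $Z\in H^2_{\rm loc}$. Since $\nabla W\in L^p$, (1.7) gives $Z\in W^{2,p}_{\rm loc}$, so $\nabla W$ is bounded. Rescaling (1.7) to discs of radius $\rho$ and using Morrey's inequality, we get

$$\|\nabla Z\|_\infty\le C\rho^{-1}\|W\|_\infty+C\rho\big(M+\|W\|_\infty+\|\nabla W\|_\infty\big).$$

For small $\rho$ the last term is absorbed, and (1.8) follows. Then (1.7) gives (1.9). ∎

## 2. - A bound for the curl of the equilibrium cost

PROPOSITION 2.1: If $(d,t)$ is feasible and $d$ is Lipschitz, then

$$\|U\|_{W^{2,p}(\Omega)}+\|LU\|_\infty\le C(1+|d|_1).$$

Let $m\le|d|_1+C$ bound the second derivative of $g$ on each side. The essential step is the following.

LEMMA 2.2: Let $B,F$ be smooth. If $\Phi\in C^2$ touches $U$ from below at $z_0\in\Omega$, then

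$$L\Phi(z_0)\le C_1\mu,\qquad\mu=1+m+|\nabla\Phi(z_0)|,$$

where $C_1$ depends only on $a_1,a_2,\nu$, the Lipschitz norms of $B,F$ and the $C^2$ norm of $b$.

PROOF: Suppose $L\Phi(z_0)>C_1\mu$. Let $P$ be the quadratic polynomial having the value and gradient of $\Phi$ at $z_0$, and Hessian $H=D^2\Phi(z_0)-I$. Let $\Lambda$ be the largest eigenvalue of $H$. By taking $C_1$ large, we have $LP(z_0)>0$ and $\Lambda/\mu$ as large as we wish.

Choose a closed square $Q\subset\Omega$, centred at $z_0$, such that $LP>0$ and $|\nabla P|\le\mu$ in $Q$, and $P<U$ in $Q\setminus\{z_0\}$. Let $\Psi=\mathcal EP$, with $E=Q$. If an optimal path for $z\in R$ starts at $z'$, then (1.5) gives

$$U(z)-\Psi(z)\ge U(z')-P(z')\ge0 .$$

In particular $\Psi(z_0)=U(z_0)$. Fix $0<\kappa\le\min_{\partial Q}(U-P)$, and put

$$D=\{z\in R:\ U(z)-\Psi(z)<\kappa\}.$$

Every optimal path for a point of $D$ starts in the interior of $Q$.

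*Step 1. An optimal path $\Gamma$ for $z\in D$ is constant, horizontal or vertical.*

Otherwise both components of $\Delta=z-z'$ are positive. Put $\beta_j=(z_j-\Gamma_j)/\Delta_j\in[0,1]$. For small $h\in\mathbb R^2$, the curve $\Gamma^h=\Gamma+(h_1\beta_1,h_2\beta_2)$ is a path from $z'+h$ to $z$, and

$$\int_{\Gamma^h}b=\sum_{i=1}^2(\Delta_i-h_i)\int b_i(\Gamma^h)\,\frac{d\Gamma_i}{\Delta_i}.$$

Each $d\Gamma_i/\Delta_i$ is a probability measure. The second derivatives of this expression in $h$ are therefore bounded by $C$, independently of $\Delta$. Since $P(z'+h)+\int_{\Gamma^h}b$ has a local maximum at $h=0$, we get $\Lambda\le C$, a contradiction.

*Step 2. At every $z\in D$, some $\Theta\in C^2$ with $L\Theta(z)>0$ touches $\Psi$ from below.*

If the optimal path is constant, take $\Theta=P$. By symmetry, it remains to treat a horizontal path from $z'=(x',y)$ to $z=(x,y)$, with $x'<x$. Optimality with respect to $x'$ gives

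$$\partial_xP(z')=b_1(z'),\qquad H_{11}\le C<\Lambda .$$

Hence $\Lambda$ has an eigenvector of the form $(\tau,1)$. For $(X,Y)$ near $z$ put

$$\Theta(X,Y)=P\big(x'+\tau(Y-y),Y\big)+\int_{x'+\tau(Y-y)}^Xb_1(s,Y)\,ds .$$

This function touches $\Psi$ from below at $z$. In its first derivatives at $z$, the terms containing $\tau$ cancel, so $|\nabla\Theta(z)|\le C\mu$. Moreover, at $z$,

$$|\Theta_{XX}|+|\Theta_{XY}|\le C,\qquad\Theta_{YY}\ge(\Lambda-C)(1+\tau^2)\ge\Lambda-C.\tag{2.1}$$

Thus $L\Theta(z)\ge\nu\Lambda-C\mu>0$.

*Step 3. $\Psi<U$ on $R\cap\partial\Omega$.*

Suppose that equality holds at $z\in R\cap\partial\Omega$. The optimal path is not constant, so we may take it to be horizontal. Then $z=(a_1,y)$ with $0<y<a_2$, and $\Theta(a_1,\cdot)$ touches $g(a_1,\cdot)$ from below at $y$. By (2.1), $\Lambda-C\le m$, a contradiction.

*Step 4. Conclusion.*

By Step 3 we may decrease $\kappa$ so that $D$ does not meet $\partial\Omega$. It does not meet the left or bottom side of $R$ either, so $D$ is open in $\mathbb R^2$. A $C^2$ function touching $\Psi$ from above at $z\in D$ also touches $\Theta$ from above, so its image under $L$ is positive at $z$. Lemma 1.4 gives $L\Psi\ge0$ in $D$.

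The function $\zeta=(\Psi+\kappa/2-U)_+$ has compact support in $D$. Extend it by zero. By Lemma 1.2, $U+\zeta\in\mathcal K(g)$. Therefore

$$\int(B\nabla\Psi+F|\nabla\zeta)\le0\le\int(B\nabla U+F|\nabla\zeta).$$

Subtraction gives $\int(B\nabla\zeta|\nabla\zeta)\le0$, so $\zeta=0$. But $\zeta(z_0)=\kappa/2$. ∎

PROOF OF PROPOSITION 2.1: First let $B,F$ be smooth. If $\Phi$ touches $U$ from below at $z_0$, then (1.5), applied to segments ending at $z_0$, gives $\nabla\Phi(z_0)\ge b(z_0)$. So $|\nabla\Phi|\le\partial_x\Phi+\partial_y\Phi+C$ at $z_0$, and the inequality of Lemma 2.2 implies one that is linear in $\Phi$. Lemma 1.4 then yields $LU\le C(1+m+|\nabla U|)$. Reflection gives the opposite bound. Hence $LU\in L^2$ and

$$|LU|\le C(1+m+|\nabla U|).\tag{2.2}$$

Let $S$ be the symmetric part of $B$. The antisymmetric part contributes only first order terms to $L$. Thus $\operatorname{div}(S\nabla(U-G))\in L^2$, where $G$ is the Coons interpolant of $g$. On a bounded convex domain, an $H^1_0$ solution of such an equation, with symmetric Lipschitz elliptic coefficients, belongs to $H^2$ ([16], Theorem 3.2.1.2). So $U\in H^2(\Omega)$.

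By (1.5), $\|U\|_\infty\le C(1+|d|_1)$. Lemma 1.5 and (2.2) now give the assertion.

In general, approximate $B,F$ uniformly by smooth coefficients with the same ellipticity and Lipschitz bounds, keeping $\mathcal K(g)$ fixed. Adding the variational inequalities, as in Theorem 2.1 of [1], shows that the solutions converge to $U$ in $H^1$. The bounds pass to the limit. ∎

REMARK: In [1] the inequality is posed on the $L^2$ closure of a nonempty set of $H^1$ flows with prescribed full trace. For Lipschitz demands the solution is the same as ours. Indeed, let $W\in H^2$ be the potential of one such flow. Take smooth functions $\theta_n$ vanishing near $0$, with $0\le\theta_n'\le1$ and $\theta_n'\to1$ away from $0$. Then $W+\theta_n(U-W)\in H^2\cap\mathcal K(g)$ coincides with $W$ near $\partial\Omega$ and tends to $U$ in $H^1$. So $u$ belongs to that closure, which is contained in $K(d,t)$.

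## 3. - Stability with respect to the travel demand

The cost is now fixed. We denote by $u,u^*$ the equilibrium flows of the two demands, and we write $\delta=\delta(d,d^*)$.

THEOREM 3.1: Assume (1.1) and $0<\alpha\le1$. Let $(d,t)$ and $(d^*,t)$ be feasible, with $N=1+|d|_\alpha+|d^*|_\alpha<\infty$. Then $u,u^*$ are continuous in $\bar\Omega$ and

$$\|u-u^*\|_{L^\infty(\Omega)}\le C\,N^{\frac1{1+\alpha}}\ \delta^{\frac\alpha{1+\alpha}} .\tag{3.1}$$

PROOF: First let $d,d^*$ be Lipschitz, and put $V=U-U^*$. Lemma 1.1 gives $\|V\|_\infty\le C\delta$. By Proposition 2.1, Lemma 1.5 applies to $V$ with $M=C(1+|d|_1+|d^*|_1)$. Hence

$$\|u-u^*\|_\infty\le C\Big(\frac\delta\rho+\rho\,(1+|d|_1+|d^*|_1)\Big),\qquad0<\rho\le\rho_0 .\tag{3.2}$$

In the general case, let $u_\rho,u_\rho^*$ be the flows of the demands $d_\rho,d^*_\rho$ of Lemma 1.3. Applied to $d_\rho$ and $d_{\rho/2}$, (3.2) gives $\|u_\rho-u_{\rho/2}\|_\infty\le CN\rho^\alpha$. The potentials of $u_\rho$ converge uniformly to $U$ as $\rho\to0$, by Lemma 1.1. Summing a geometric series, we find

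$$\|u_\rho-u\|_\infty\le CN\rho^\alpha,\tag{3.3}$$

and likewise for $u^*$. In particular both flows are continuous. Applying (3.2) to $d_\rho$ and $d_\rho^*$, and using (3.3), we obtain

$$\|u-u^*\|_\infty\le C(\delta/\rho+N\rho^\alpha).$$

If $\delta=0$ the demands coincide. Otherwise choose $\rho=\rho_0\,(\delta/aN)^{1/(1+\alpha)}$, which is at most $\rho_0$ by (1.3). ∎

By (3.3), Proposition 2.1 and Morrey's inequality,

$$|u(z)-u(z')|\le CN\big(\rho^\alpha+\rho^{\alpha-1}|z-z'|^{1-2/p}\big),\qquad0<\rho\le\rho_0 .\tag{3.4}$$

So the flows of a family of feasible demands bounded in $C^{0,\alpha}$ are equicontinuous.

If $d,d^*$ are Lipschitz and both flows have positive components in $\Omega$, then $LU=LU^*=0$, and (1.9) gives $\|u-u^*\|_{W^{1,p}}\le C|d-d^*|_1$. This consequence of the linear theory contains the estimate proved in [1], which controls the potential in $H^2$ and hence the flow in $H^1$.

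We next allow the internal source to change.

THEOREM 3.2: Assume (1.1) for both $t$ and $t^*$. Let $(d,t)$ and $(d^*,t^*)$ be feasible, with $N=1+|d|_1+|d^*|_1<\infty$. Then

$$\|u-u^*\|_{L^2(\Omega)}\le C\,N^{1/2}\big(\delta+\|t-t^*\|_\infty\big)^{1/2}.$$

PROOF: Let $\sigma=B\nabla U+F=J(Au+f)$. By Proposition 2.1, $\sigma\in W^{1,p}$ and $\|\sigma\|_\infty+\|\operatorname{div}\sigma\|_\infty\le CN$.

Let $W\in H^1(\Omega)\cap C(\bar\Omega)$ satisfy $\nabla W\ge b$, with any boundary values. Put $\kappa=\max_{\partial\Omega}|W-U|$, and let $T$ be the truncation of $W-U$ at the levels $\pm\kappa$. The function $W-T$ has trace $g$, and its gradient is almost everywhere $\nabla U$ or $\nabla W$. So $W-T\in\mathcal K(g)$. By (1.4) and an integration by parts,

$$\int(\sigma|\nabla(W-U))\ge\int(\sigma|\nabla T)\ge-CN\kappa .$$

Take $W=U^*+\|b-b^*\|_\infty(x+y)$, and put $\varepsilon=\delta+\|t-t^*\|_\infty$. We get

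$$\int(\sigma|\nabla(U^*-U))\ge-CN\varepsilon .$$

Exchanging the two problems and adding,

$$\int(\sigma-\sigma^*|\nabla(U-U^*))\le CN\varepsilon .$$

Finally, $\sigma-\sigma^*=B(v-v^*)$ and $\nabla(U-U^*)=v-v^*+b-b^*$, where $\|b-b^*\|_\infty\le C\varepsilon$. Hence $\nu\|v-v^*\|_{L^2}^2\le CN\varepsilon$. ∎

For the last result, observe that the total flux through a cross-section of $\Omega$ is determined by the data. In the original coordinates, the flux through $\{x_1=s\}$ is

$$\Sigma_1(s)=\int_0^{a_2}\varphi_1+\int_0^s(\varphi_2-\psi_2)-\int_0^s\!\!\int_0^{a_2}t\,dx_2\,dx_1 .$$

The flux $\Sigma_2(s)$ through $\{x_2=s\}$ is given by the symmetric formula. For fixed $t$, $0<\alpha\le1$ and $\gamma,N>0$, let $\mathcal D$ be the convex set of demands $d$ such that $(d,t)$ is feasible and

$$|d|_\alpha\le N,\qquad\varphi_i,\psi_i\ge\gamma+a\|t\|_\infty,\qquad\Sigma_i\ge\gamma\qquad(i=1,2).\tag{3.5}$$

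These conditions do not prevent $u_1$ or $u_2$ from vanishing in $\Omega$.

THEOREM 3.3: Assume (1.1). There is a constant $C'$, depending on $\gamma$, $N$ and the same quantities as $C$, such that for all $d,d^*\in\mathcal D$

$$\|u-u^*\|_{L^2(\Omega)}\le C'\|d-d^*\|_{L^2(\partial\Omega)} .$$

PROOF: We construct an extension of $g^*-g$ whose derivatives are dominated by the components of $v$. Consider the nonnegative $C^1$ functions

$$\xi_l=\int_0^xv_1(s,y)\,ds,\quad\xi_r=\int_x^{a_1}v_1(s,y)\,ds,\quad\xi_b=\int_0^yv_2(x,s)\,ds,\quad\xi_t=\int_y^{a_2}v_2(x,s)\,ds,$$

where the indices refer to the left, right, bottom and top sides. By (3.5),

$$\partial_y\xi_l=v_2(x,y)-v_2(0,y)-\int_0^xt(s,y)\,ds\le v_2(x,y)-\gamma .\tag{3.6}$$

By (3.4) there is $\lambda\in]0,1]$, uniform over $\mathcal D$, such that $v$ and the gradients of the four functions vary by less than $\gamma/4$ over distances at most $\lambda$. Put $\eta=\gamma\lambda/5$. We claim that

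$$v_2\ge\gamma/2\quad\text{where }\xi_l\le\eta.\tag{3.7}$$

Suppose that this fails at $(x,y)$. By (3.6), $\partial_y\xi_l<-\gamma/4$ on the part within $\bar\Omega$ of the vertical segment of length $\lambda$ above $(x,y)$. Since $\xi_l\ge0$, the segment must reach the top side, and $\gamma x\le\xi_l(x,a_2)\le\eta$. Then $x<\lambda$, so $v_2(x,y)\ge v_2(0,y)-\gamma/4\ge3\gamma/4$, a contradiction.

By symmetry, $v_2\ge\gamma/2$ where $\xi_r\le\eta$, and $v_1\ge\gamma/2$ where $\xi_b\le\eta$ or $\xi_t\le\eta$.

Put $\chi_j=(1-\xi_j/\eta)_+$ for $j=l,r,b,t$. Each $\chi_j$ equals $1$ on its own side. It vanishes on the opposite side, because $\Sigma_i\ge\gamma>\eta$. From $|\partial_x\xi_l|=v_1$, (3.7) and their analogues we get

$$|\partial_x\chi_j|\le C'v_1,\quad|\partial_y\chi_j|\le C'v_2,\quad\chi_l+\chi_r\le C'v_2,\quad\chi_b+\chi_t\le C'v_1 .\tag{3.8}$$

With $k=g^*-g$, define

$$\begin{aligned}W={}&\chi_l\,k(0,y)+\chi_r\,k(a_1,y)+\chi_b\,k(x,0)+\chi_t\,k(x,a_2)\\&-\chi_l\chi_b\,k(0,0)-\chi_l\chi_t\,k(0,a_2)-\chi_r\chi_b\,k(a_1,0)-\chi_r\chi_t\,k(a_1,a_2).\end{aligned}$$

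Then $W=k$ on $\partial\Omega$. By (3.8) and the boundedness of $v$,

$$|\partial_xW|\le C'\|d-d^*\|_\infty v_1,\qquad|\partial_yW|\le C'\|d-d^*\|_\infty v_2,\qquad\|\nabla W\|_{L^2}\le C'\|d-d^*\|_{L^2}.$$

Suppose first that $C'\|d-d^*\|_\infty\le1$. Then $v\pm\nabla W\ge0$, and therefore

$$U+W\in\mathcal K(g^*),\qquad\tfrac12(U-W+U^*)\in\mathcal K(g).$$

Insert these functions in the two variational inequalities, double the second, and add. This gives

$$\int\big(B\nabla(U^*-U)\,\big|\,\nabla(U^*-U-W)\big)\le0,$$

so $\|\nabla(U^*-U)\|_{L^2}\le C\|\nabla W\|_{L^2}$, as required. In general, divide the segment from $d$ to $d^*$, which lies in $\mathcal D$, into short equal pieces and add the estimates. ∎

Simultaneous changes of the cost can be included in Theorems 3.2 and 3.3 by the triangle inequality and Theorem 2.1 of [1].

## 4. - An example of optimality

Take $\Omega=]0,1[^2$, $A=I$, $f=0$ and $t=0$. Let $0\le\alpha\le1$, let $k$ be a positive integer multiple of $2\pi$, and put $\varepsilon=k^{-1-\alpha}$. Consider the demands

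$$\varphi_1=\psi_1=\varphi_1^*=\psi_1^*=1+k^{-\alpha}\cos kx_2,\qquad\varphi_2=\psi_2=0,\qquad\varphi_2^*=\psi_2^*=\varepsilon .$$

They are smooth and bounded in $C^{0,\alpha}$ uniformly in $k$. Their difference is $\varepsilon$ times a fixed constant demand, and $\delta=\varepsilon$.

PROPOSITION 4.1: Both demands are feasible, and

$$\|u-u^*\|_{L^1(\Omega)}\ge\frac1{20}\,\varepsilon^{\alpha/(1+\alpha)} .$$

PROOF: The traces are $g=y+\varepsilon\sin ky$ and $g^*=g+\varepsilon x$. Since $g(0,y)=g(1,y)$, monotonicity in $x$ shows that $\mathcal K(g)$ consists of the single function $U=y+\varepsilon\sin ky$.

Let $\chi(x)=1-x(1-x)$. Since $0\le\chi\le1$, $|\chi'|\le1$ and $\varepsilon k\le1$, the function

$$W=y+\varepsilon x+\varepsilon\chi(x)\sin ky$$

belongs to $\mathcal K(g^*)$. Every $Z\in\mathcal K(g^*)$ has $\int\partial_yZ=1$. Hence $U^*$, which minimizes $\int|\nabla Z|^2$, also minimizes $\int|\nabla Z-(0,1)|^2$.

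Put $q=\nabla U-(0,1)$ and $q^*=\nabla U^*-(0,1)$. Using $\int_0^1\chi^2=7/10$, $\int_0^1\chi'^2=1/3$ and $k\ge2\pi$, we find

$$\int|q|^2=\frac{\varepsilon^2k^2}2,\qquad\int|q^*|^2\le\int|\nabla W-(0,1)|^2=\frac{7\varepsilon^2k^2}{20}+\frac{7\varepsilon^2}6\le\frac{2\varepsilon^2k^2}5 .$$

Therefore

$$\frac{\varepsilon^2k^2}{10}\le\int\big(|q|^2-|q^*|^2\big)\le2\int(q|q-q^*)\le2\varepsilon k\,\|u-u^*\|_{L^1}.$$

Since $\varepsilon k=\varepsilon^{\alpha/(1+\alpha)}$, the assertion follows. ∎

Letting $k\to\infty$, we draw the following conclusions.

*a)* The exponent of $\delta$ in Theorem 3.1 is optimal for every $\alpha\in]0,1]$, and so is the exponent in Theorem 3.2. This remains true if the flows are compared in $L^1$ and $\delta$ is replaced by any norm of $d-d^*$.

*b)* The case $\alpha=0$ shows that there is no uniform modulus of continuity on demands that are merely continuous and uniformly bounded.

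*c)* Let $\alpha=1$ and $V=U-U^*$. Then $\|V\|_\infty\le\varepsilon$ and $\|\nabla V\|_{L^2}^2\ge\varepsilon/400$. The inequality $\|\nabla V\|_{L^2}^2\le C\|V\|_{L^2}\|V\|_{H^2}$ shows that $\|u-u^*\|_{H^1}$ stays away from zero. On the other hand, the auxiliary harmonic function of [1] is affine here, and the right-hand side of the estimate in [1] is $O(\varepsilon)$. Without positivity of the flows, the $H^1$ norm therefore admits no uniform modulus of continuity on $C^1$-bounded demands.

Finally, the constraint sets are less stable than the equilibria. For the uniform horizontal demand, $\mathcal K(g)=\{y\}$. After adding the vertical demand $\varepsilon=1/k$, the constraint set contains

$$y+\varepsilon x+s\,\varepsilon\,x(1-x)\sin ky$$

for every $s\in[0,1]$. For fixed $s>0$, however small, the $H^1$ distance of this function from $y$ does not tend to zero with $\varepsilon$. The pseudo-Lipschitz hypothesis of [5] thus fails at this demand, while Theorem 3.1 applies.
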